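\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Vint}{V^{\rm int}}
\newcommand{\udet}{u^{\rm det}}

\title{Trading with regressed multipliers:\\ spurious solutions in optimal execution and battery storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic Uzawa algorithm of Abi Jaber, De Carvalho and Pham computes constrained trading strategies by updating Lagrange multipliers path by path and regressing them on the state of the previous iterate. We determine its worst-case guarantee in discrete time and without sampling error. For deterministic bounds and signals with affine forecasts, every fixed point with zero multipliers on the trading rate earns at least the intrinsic value, that of the best deterministic schedule. We prove that no positive fraction of the remaining, extrinsic, value can be guaranteed. For every $\varepsilon>0$ and every polynomial degree, we construct a battery problem with a bounded Markov signal and no transient impact on which the algorithm, started from zero with any small enough non-summable steps, captures in the limit at most a fraction $\varepsilon$ of the extrinsic value. The limit is admissible and satisfies complementary slackness, and the regression basis contains the optimal feedback. For liquidation with an Ornstein--Uhlenbeck signal, the best deterministic schedule is itself a fixed point, for exponential and power-law kernels on fine grids. For exponential kernels we also analyse two remedies: one-step regressions, and one additional regression variable.
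\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2010):] 49M29, 65C05, 93E20
\item[JEL Classification:] C61, C63, G10
\item[Keywords:] Stochastic Uzawa, Least-squares Monte Carlo, Almost sure constraints, Spurious fixed points, Battery storage, Extrinsic value, Optimal execution
\end{description}

\section{Introduction}

\textit{Feasibility and complementary slackness} are the usual tests for stopping a dual algorithm. If the primal step is exact, they certify optimality. In stochastic control the primal step contains conditional expectations of the multipliers, and in practice these are replaced by regressions.

Abi Jaber, De Carvalho and Pham \cite{ADP} introduce such an algorithm for trading with propagators under almost sure constraints. They use it in two situations.
\begin{itemize}
\item \textbf{Optimal execution.} A trader who observes a price signal must close a position on every path, while paying for the impact of her past trades.
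\item \textbf{Battery storage.} An operator trades within limits on power and capacity. The best deterministic schedule solves a quadratic program and earns the \textit{intrinsic value}. The purpose of a stochastic method is to collect the rest of the optimal value, called the \textit{extrinsic value}.
\end{itemize}
The multipliers are regressed on the signal and on the impact and inventory of the previous iterate. For a Markov signal and an exponential kernel, these are the state variables of the control problem. The evidence for the algorithm in \cite{ADP} is numerical. One would expect to be able to add a proof of convergence to the optimum, at least when there is no sampling error and the basis contains the optimal feedback. We show that this is impossible, and that almost all of the extrinsic value can be lost.

A small example shows the mechanism. Take independent standard Gaussian signals $\xi_1,\xi_2,\xi_3$ at dates $1,2,3$, no transient impact, and the constraint that the inventory starts and ends at zero. Given a multiplier $\ell_1\xi_1+\ell_2\xi_2+\ell_3\xi_3$, the trade at date $i$ is $\xi_i$ minus the regression of the multiplier on $\xi_i$ and the inventory $X_i$. Hence
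\[
X_3=x_1\xi_1+x_2\xi_2,\qquad x=(1-2\ell_1,\;1-\ell_2).
\]
The final inventory $X_4$ is a linear combination of $\xi_3$ and $X_3$. The almost sure constraint $X_4=0$ therefore gives only two equations for three unknowns. Moreover, the dual update moves $(\ell_1,\ell_2)$ in the direction of $x$. In the limit of small steps, $x$ stays on the parabola $x_1=x_2^2$ on which it starts. The optimum is $x=(1/3,1/2)$, which is not on this parabola. Example~\ref{E:four} completes the argument.

\paragraph{Contributions.} We work in discrete time, with deterministic bounds and with regressions free of sampling error.
\begin{enumerate}
\item[(i)] If forecasts are affine in the current signal, a fixed point with zero multipliers on the trading rate earns at least the intrinsic value (Theorem~\ref{T:guarantee}).
\item[(ii)] This guarantee is sharp for the trajectory started from zero (Theorem~\ref{T:main}, the main result). On a battery problem driven by three random variables, and for all small non-summable steps, the algorithm converges to a strategy with an arbitrarily small share of the extrinsic value. For the quadratic basis of \cite{ADP}, three fair signs suffice. With spherical noise, one problem defeats all bases, including exact conditioning on the regression variables.
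\item[(iii)] In the liquidation problem used as a test in \cite{ADP}, on a fine grid, the best deterministic schedule is a fixed point. Without transient impact, the optimum belongs to a family of fixed points with $N-3$ parameters, where $N$ is the number of dates (Theorem~\ref{T:execution}).
\item[(iv)] For exponential kernels and Markov signals, one-step regressions on a complete basis have only optimal fixed points. For liquidation with affine forecasts and a signed multiplier, one more regression variable restores convergence, under a nondegeneracy condition on the exponential kernel (Theorem~\ref{T:repair}).
\end{enumerate}
The construction in (ii) has no transient impact. For nonzero kernels we exhibit a spurious fixed point but do not determine the limit from zero. We make no claim about the size of the error in the experiments of \cite{ADP}. The sufficient optimality condition of that paper uses true conditional expectations and is not affected.

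\paragraph{Related literature.} The algorithm combines Uzawa's method \cite{AHU} with the regressions of Longstaff and Schwartz \cite{LS}. These regressions are consistent for optimal stopping \cite{CLP}, where the regression variables are exogenous. In the later work \cite{ABDNT} on nonlinear impact, a different iteration is proved to converge with true conditional expectations, and is implemented with regressions modelled on those of \cite{ADP}.

It is known that iterative schemes can leave the Markovian class. Barty, Carpentier and Girardeau \cite{BCG} observe this for Uzawa multipliers. They restrict the multipliers to a parametric family, at the possible cost of feasibility; see also \cite{Lec}. Bender and Zhang \cite{BZ} observe it for the Picard iteration of coupled forward--backward equations, and design a Markovian iteration to avoid it. The effect studied here is harder to detect, because the iteration converges and both stopping tests hold exactly in the limit. It is also distinct from the bias due to sampled constraints considered in \cite{LCXX}, since nothing is sampled. We know of no earlier analysis of the fixed points or limits of the algorithm of \cite{ADP}.

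The ideas behind the two remedies are borrowed. One-step regression is used in \cite{TVR,BZ}. Carrying a multiplier as an extra state variable is used in \cite{BCG,MM}.

\paragraph{Outline.} Section~\ref{S:results} states the problem, the algorithm and the results. Section~\ref{S:fixed} studies fixed points, and Section~\ref{S:repair} the two remedies. Section~\ref{S:main} proves the main theorem.

\paragraph{Notations.} Trading dates are $i=0,\dots,N-1$. We fix a filtration $(\mathcal F_i)$ with $\mathcal F_0$ trivial and write $\E_i=\E[\,\cdot\,|\mathcal F_i]$. The space of adapted square-integrable processes is $\mathcal L^2$. The Euclidean norm, scalar product and canonical basis are $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $(e_k)$. The orthogonal projection onto a subspace $E$ is $P_E$, and $P[a,b,\dots]$ is the projection onto the span of $a,b,\dots$

\section{Problem formulation and main results}\label{S:results}

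\subsection{Problem formulation}

A strategy $u\in\mathcal L^2$ has inventory and transient impact
\[
X_i^u:=X_0+\sum_{j<i}u_j,\qquad Z_i^u:=\sum_{j<i}K_{ij}u_j,
\]
where $X_0$ and the kernel $K$ are deterministic. Given a signal $\alpha\in\mathcal L^2$, its expected profit is
\[
\cP(u):=\E\Big[\sum_{i=0}^{N-1}\Big(\alpha_i-\frac12u_i-Z_i^u\Big)u_i\Big]
=\E\Big[\alpha^\top u-\frac12u^\top Qu\Big].
\]
Here $Q$ is symmetric, $Q_{ii}=1$ and $Q_{ij}=K_{ij}$ for $j<i$. We assume that $Q$ is positive definite. For deterministic bounds $a^1,\dots,a^4$, set
\[
\cG_i(u):=\big(a_i^1-u_i,\;u_i-a_i^2,\;a_i^3-X^u_{i+1},\;X^u_{i+1}-a_i^4\big),\qquad
\cU:=\{u\in\mathcal L^2:\ \cG_i(u)\le0\text{ a.s. for all }i\}.
\]
An infinite bound means that the constraint and its multiplier are dropped. We assume $\cU\ne\emptyset$. Taking expectations shows that $\cU$ then contains deterministic strategies. By strong concavity, $\cP$ has a unique maximizer $\hat u$ on $\cU$, and a unique maximizer $\udet$ among the deterministic elements of $\cU$. We write
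\[
V:=\cP(\hat u),\qquad \Vint:=\cP(\udet).
\]
The extrinsic value is $V-\Vint$. We say that the signal has \textit{affine forecasts} if
\begin{equation}\label{eq:affine}
\E_i[\alpha_j]\text{ is an affine function of }\alpha_i\text{ for all }i\le j.
\end{equation}

For nonnegative multipliers $\lambda=(\lambda^1,\dots,\lambda^4)\in(\mathcal L^2)^4$, the Lagrangian is $\cP(u)-\E\sum_i\langle\lambda_i,\cG_i(u)\rangle$. Up to a term independent of $u$, it equals $\cP(u)+\E[\varphi^\top u]$, where
\[
\mu_i:=\lambda_i^1-\lambda_i^2,\qquad \varphi_i:=\mu_i+\sum_{j\ge i}(\lambda_j^3-\lambda_j^4).
\]
Factor $Q=\Gamma^\top\Gamma$ with $\Gamma$ lower triangular with positive diagonal, and put
\[
H:=\Gamma^{-1},\qquad c:=H^\top\mathbf 1,\qquad \tilde\alpha_i:=\E_i[(H^\top\alpha)_i].
\]
The process $w=\Gamma u$ is adapted if and only if $u$ is, and $\cP(u)=\E[\tilde\alpha^\top w-\frac12|w|^2]$. The maximizer of the Lagrangian over $\mathcal L^2$ is therefore given by
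\begin{equation}\label{eq:exact}
(\Gamma u)_i=\tilde\alpha_i+\E_i[(H^\top\varphi)_i].
\end{equation}
This is the discrete counterpart of the solution of the stochastic Fredholm equation in \cite{ANV,ADP}. Weak duality gives the usual sufficient condition:
\begin{equation}\label{eq:kkt}
u\in\cU,\quad\eqref{eq:exact}\text{ holds},\quad\E\sum_i\langle\lambda_i,\cG_i(u)\rangle=0
\qquad\Longrightarrow\qquad u=\hat u.
\end{equation}

\subsection{The stochastic Uzawa algorithm}

Fix a degree $d\in\{1,2,\dots,\infty\}$. The regression variables are $\Theta_i^u:=(\alpha_i,Z_i^u,X_i^u)$. Let $\cV_i^u$ be the space of square-integrable polynomials of degree at most $d$ in $\Theta_i^u$. For $d=\infty$, let it consist of all square-integrable functions of $\Theta_i^u$. Let $\Pi_i^u$ be the orthogonal projection onto $\cV_i^u$. The algorithm starts from $\lambda[0]=0$ and $u[0]=H\tilde\alpha$. With steps $\delta_n>0$, it iterates
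\begin{align}
\lambda_i[n+1]&=\big(\lambda_i[n]+\delta_n\cG_i(u[n])\big)^+,\label{eq:dual}\\
(\Gamma u[n+1])_i&=\tilde\alpha_i+\Pi_i^{u[n]}(H^\top\varphi[n+1])_i+H_{ii}\big(\mu_i[n+1]-\Pi_i^{u[n]}\mu_i[n+1]\big).\label{eq:primal}
\end{align}
The last term expresses that the current multiplier on the trading rate is used without regression.

\begin{remark}[Comparison with Algorithm 1 of \cite{ADP}]\label{R:comparison}
We use population regressions in place of empirical ones, and we solve the discrete Fredholm equation exactly in place of the Nystr\"om quadrature. The second change has no effect when $K=0$. We have also absorbed the time step $\Delta=T/N$ into the units. This multiplies the steps of the inventory multipliers by $\Delta^2$. The steps of $\lambda^1,\lambda^2$ play no role in our results. The experiments in \cite{ADP} use $d=2$.
\end{remark}

\begin{definition}
A fixed point is a pair $(u,\lambda)$ left unchanged by \eqref{eq:dual}--\eqref{eq:primal}. Equivalently, $u\in\cU$, $\lambda\ge0$, $\langle\lambda_i,\cG_i(u)\rangle=0$ a.s.\ for all $i$, and \eqref{eq:primal} holds with the iteration indices removed. We also call $u$ itself a fixed point.
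\end{definition}

When the only constraint is $X_N^u=0$, all the $\varphi_i$ equal $\nu:=\lambda^3_{N-1}-\lambda^4_{N-1}$. One may then replace \eqref{eq:dual} by the standard update for an equality, $\nu[n+1]=\nu[n]-\delta_nX_N^{u[n]}$. We call this the \textit{signed version}. In both versions, $u$ is a fixed point if and only if, for some $\nu\in L^2(\mathcal F_{N-1})$,
\begin{equation}\label{eq:fixliq}
X_N^u=0,\qquad(\Gamma u)_i=\tilde\alpha_i+c_i\Pi_i^u\nu,\quad 0\le i<N.
\end{equation}

\subsection{The worst-case guarantee}

\begin{theorem}\label{T:guarantee}
Assume \eqref{eq:affine}. For every kernel and every degree, a fixed point $(u,\lambda)$ with $\lambda^1=\lambda^2=0$ satisfies
\[
\cP(u)\ge\Vint+\tfrac12\E|\Gamma(u-\udet)|^2\ge\Vint.
\]
\end{theorem}
\begin{proof}
See Section~\ref{ss:guarantee}.
\end{proof}

To prove sharpness we use noises for which regressions of linear functions are linear.

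\begin{definition}
A random vector $\xi$ is a $d$-linear noise if its covariance is the identity, $\E[\xi_k|\xi_1,\dots,\xi_{k-1}]=0$ for all $k\ge1$, and $\E[\langle a,\xi\rangle\phi(P_E\xi)]=0$ for every subspace $E$, every $a\perp E$ and every polynomial $\phi$ of degree at most $d$. For $d=\infty$, $\phi$ ranges over all bounded measurable functions.
\end{definition}

\begin{example}\label{E:noise}
The following noises are $d$-linear.
\begin{enumerate}
\item[(a)] A standard Gaussian vector, for every $d\le\infty$.
\item[(b)] For finite $d$, a vector with independent coordinates whose moments agree with those of $\mathcal N(0,1)$ up to order $d+1$, since only these moments enter the definition. Fair signs work for $d\le2$. The Gauss--Hermite law with $d+1$ nodes is a bounded choice for any finite $d$.
\item[(c)] The uniform law on the sphere of radius $\sqrt3$ in $\R^3$, for every $d\le\infty$, by invariance under the reflection in $E$.
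\end{enumerate}
\end{example}

Let $\xi$ be a bounded or Gaussian $d$-linear noise. If the regression variables are affine functions of $\xi$ whose coefficient vectors span $E$, the definition gives
\begin{equation}\label{eq:linreg}
\Pi_i^u\big(\ell_0+\langle\ell,\xi\rangle\big)=\ell_0+\langle P_E\ell,\xi\rangle .
\end{equation}

We consider the battery problem as formulated in \cite[Section 4.2]{ADP}, with a linear signal and the filtration that it generates:
\begin{equation}\label{eq:battery}
K=0,\quad X_0=0,\quad|u_i|\le u^{\max},\quad0\le X^u_{i+1}\le X^{\max},\qquad\alpha_i=\bar\alpha+\langle s_i,\xi\rangle.
\end{equation}

\begin{theorem}\label{T:main}
For every $\varepsilon>0$ there is $\bar h>0$ with the following property. Fix $h\in(0,1)$ and $n_0\in\mathbb N$, and let $N$ be large enough. There are $s_0,\dots,s_{N-1}\in\R^3$ such that, for every $d\le\infty$ and every bounded $d$-linear noise $\xi$ in $\R^3$, the constants $\bar\alpha,u^{\max},X^{\max}$ in \eqref{eq:battery} can be chosen so that the following hold.
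\begin{enumerate}
\item[(i)] The signal satisfies \eqref{eq:affine}, and it is Markov if $\xi$ has independent coordinates. Slater's condition holds and $V>\Vint$. The optimal trade $\hat u_i$ is affine in $(\alpha_i,X_i^{\hat u})$, and $\hat u$ is a fixed point.
\item[(ii)] For every sequence of steps such that
\begin{equation}\label{eq:steps}
\sum_n\delta_n=\infty,\qquad N\delta_n\le h\ \text{ for all }n,\qquad N\delta_n\le\bar h\ \text{ for }n\ge n_0,
\end{equation}
the iterates \eqref{eq:dual}--\eqref{eq:primal} converge in $\mathcal L^2$ to a fixed point $(u^\infty,\lambda^\infty)$ with zero multipliers on the trading rate, and
\[
\cP(u^\infty)-\Vint\le\varepsilon\,(V-\Vint).
\]
\item[(iii)] With the same steps, the iterates converge to $\hat u$ if $\Pi_i^{u[n]}$ is replaced by $\E_i$, or if $u_i[n]$ is added to the regression variables.
\end{enumerate}
\end{theorem}

\begin{corollary}[Round trips]\label{C:round}
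Keep $K=0$, $X_0=0$, the vectors $s_i$ and the steps \eqref{eq:steps}. In each of the following problems, $V>0$ and the iterates converge to a fixed point with $\cP(u^\infty)\le\varepsilon V$.
\begin{enumerate}
\item[(a)] The noise is bounded and $d$-linear, $\bar\alpha$ is suitably chosen, and the only constraint is $X_N^u\le0$.
\item[(b)] The noise is standard Gaussian, $d\le\infty$ is arbitrary, $\bar\alpha=0$, the only constraint is $X_N^u=0$, and the signed version is used.
\end{enumerate}
\end{corollary}
\begin{proof}[Proofs]
See Section~\ref{S:main}.
\end{proof}

In case (b) with $d=\infty$, the signal is Markov and each regression is the exact conditional expectation given the state. Even then almost all of the profit is lost.

\begin{remark}[Steps and sample paths]
Condition \eqref{eq:steps} covers the power schedules $\delta_n=hN^{-1}(n+1)^{-\beta}$ with $h<1$ and $0<\beta\le1$. In the units of \cite{ADP} with a fixed horizon, it covers any given bounded non-summable schedule once $N$ is large, by Remark~\ref{R:comparison}. For $d=2$ and fair signs, the iteration in (ii) is Algorithm 1 of \cite{ADP} run on the eight sign patterns as sample paths. Its constraint violations and slackness residuals tend to zero.
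\end{remark}

\subsection{Application to optimal execution}

Spurious fixed points do not require a special signal. Let $\xi_1,\dots,\xi_{N-1}$ be independent standard Gaussian variables generating the filtration, and suppose that
\begin{equation}\label{eq:ou}
\alpha_{i+1}-\E\alpha_{i+1}=\varrho_i(\alpha_i-\E\alpha_i)+\sigma_{i+1}\xi_{i+1},\qquad0\le\varrho_i<1,\quad\sigma_{i+1}>0.
\end{equation}
The signal obtained in \cite[Section 4]{ADP} from a seasonal Ornstein--Uhlenbeck drift has this form.

\begin{theorem}\label{T:execution}
Assume \eqref{eq:ou}, let the only constraint be $X_N^u=0$, and let $d\le\infty$.
\begin{enumerate}
\item[(i)] If all $c_i$ are nonzero, $\udet$ is a fixed point. It remains one if any functions of the trades are added to the regression variables.
\item[(ii)] If $K=0$ and $N\ge4$, there is a continuous injective map from an open dense subset of $\R^{N-3}$ into the set of fixed points $u$, whose range contains $\hat u$.
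\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{ss:execution}.
\end{proof}

\begin{remark}[The condition $c_i\ne0$]
For $K=0$ we have $c_i=1$. Suppose next that $Q_{jk}=G(|j-k|)$ with $G$ nonnegative, convex and strictly decreasing. This holds for exponential and power-law kernels as soon as the grid is fine enough that $G(1)\le1/2$. Let $Q^{(i)}=(Q_{jk})_{j,k\ge i}$. By \cite[Theorem 1]{ASS}, the solution of $Q^{(i)}z=\mathbf 1$ is nonnegative whenever $G\ge0$ is convex, nonincreasing and nonconstant. Its first coordinate is $H_{ii}c_i$. If it were zero, strict monotonicity of $G$ would make the first coordinate of $Q^{(i)}z$ smaller than the second. Hence $c_i>0$ for $i<N-1$. For every kernel, $c_{N-1}=1$.
\end{remark}

\subsection{Two remedies}

The variable $(H^\top\varphi)_i$ is a linear combination of the $\lambda_j$ with $j\ge i$. The \textit{one-step version} of the algorithm computes $u[n+1]$ from \eqref{eq:exact}, with each $\E_i\lambda_j[n+1]$ replaced by
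\[
\Pi_i^{u[n]}\Pi_{i+1}^{u[n]}\cdots\Pi_j^{u[n]}\lambda_j[n+1].
\]

\begin{theorem}\label{T:repair}
Let $K_{ij}=k_0\rho^{i-j}$ with $k_0\ge0$ and $0<\rho\le1$.
\begin{enumerate}
\item[(i)] If $\alpha$ is Markov and $d=\infty$, then for any deterministic bounds every fixed point of the one-step version has $u=\hat u$.
\item[(ii)] Assume \eqref{eq:affine}, that all $c_i$ are nonzero, and that the only constraint is $X_N^u=0$. Run the signed version, with any degree and with $u_i[n]$ added to the regression variables. If $\delta_n|c|^2\le1$ for all $n$, there is $C<\infty$ such that $\|u[n]-\hat u\|_{\mathcal L^2}\le C\exp(-\sum_{k<n}\delta_k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{S:repair}.
\end{proof}

Part (i) does not assert convergence. The extra variable in (ii) was among those tried in \cite[Section 3.3]{ADP}, and was left out there for reasons of numerical stability. On the problem of Theorem~\ref{T:main}, this choice decides whether all or almost none of the extrinsic value is collected.

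\section{Fixed points of the algorithm}\label{S:fixed}

\subsection{Proof of Theorem~\ref{T:guarantee}}\label{ss:guarantee}

We show that a fixed point is optimal within its own regression spaces. Let $w=\Gamma u$. By \eqref{eq:affine} we have $\tilde\alpha_i\in\cV_i^u$, so $w_i=\tilde\alpha_i+\Pi_i^u(H^\top\varphi)_i$ belongs to $\cV_i^u$. Take any $u'\in\cU$ such that $w'=\Gamma u'$ satisfies $w_i'\in\cV_i^u$ for all $i$. Then
\begin{align*}
\cP(u)-\cP(u')-\tfrac12\E|w-w'|^2
&=\E[(w-\tilde\alpha)^\top(w'-w)]
=\E[(H^\top\varphi)^\top(w'-w)]\\
&=\E[\varphi^\top(u'-u)]
=\E\sum_i\langle\lambda_i,\cG_i(u)-\cG_i(u')\rangle\ge0.
\end{align*}
The second equality uses $w_i'-w_i\in\cV_i^u$. The inequality uses complementary slackness and $u'\in\cU$. Constants belong to $\cV_i^u$, so we may take $u'=\udet$.\qed

\subsection{Proof of Theorem~\ref{T:execution}}\label{ss:execution}

Write $\alpha_i=\E\alpha_i+\langle s_i,\xi\rangle$. Then $s_0=0$, and $s_1,\dots,s_{N-1}$ form a basis of $\R^{N-1}$. The multiplier rule for the deterministic problem gives $\nu_0\in\R$ with $(\Gamma\udet)_i=\E\tilde\alpha_i+c_i\nu_0$.

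(i) Forecasts are affine, so $\tilde\alpha_i=\E\tilde\alpha_i+k_i\langle s_i,\xi\rangle$ for some numbers $k_i$. Choose $\ell$ such that $\langle\ell,s_i\rangle=k_i|s_i|^2/c_i$ for $1\le i<N$, and set $\nu=\nu_0-\langle\ell,\xi\rangle$. Under $\udet$, the only random regression variable at date $i$ is $\alpha_i$, even if functions of the trades are added. By \eqref{eq:linreg}, $c_i\Pi_i^{\udet}\nu=c_i\nu_0-k_i\langle s_i,\xi\rangle$. This proves \eqref{eq:fixliq}.

(ii) For $t=(t_2,\dots,t_{N-2})$, define $q_1=0$, $q_2=s_1$ and $q_{i+1}=t_iq_i+s_i$ for $2\le i\le N-2$. Let $E_i={\rm span}(s_i,q_i)$, and let $v(t)$ maximize
\[
\sum_{i=1}^{N-1}\Big(\langle s_i,v_i\rangle-\frac12|v_i|^2\Big)\qquad\text{subject to }v_i\in E_i,\quad\sum_iv_i=0.
\]
Put $v_0=0$ and $x_i=\sum_{j<i}v_j$. The constraints hold if and only if $x_N=0$ and $x_i=\theta_iq_i$ for some numbers $\theta_2,\dots,\theta_{N-1}$. Sufficiency is clear. For necessity, argue backwards in $i$. If $x_{i+1}\in E_i$, then $x_i=x_{i+1}-v_i$ lies in $E_i\cap{\rm span}(s_1,\dots,s_{i-1})=\R q_i\subset E_{i-1}$.

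The optimal $\theta(t)$ thus solves a positive definite linear system whose coefficients are polynomials in $t$. It is a rational function without real poles. The multiplier rule gives $\ell$ with $v_i(t)=s_i-P_{E_i}\ell$. If all $\theta_i(t)$ are nonzero, then $E_i={\rm span}(s_i,x_i)$. By \eqref{eq:linreg}, the strategy $u_i=\udet_i+\langle v_i(t),\xi\rangle$ then satisfies \eqref{eq:fixliq} with $\nu=\nu_0-\langle\ell,\xi\rangle$. This strategy determines each $q_{i+1}$, whose coefficient on $s_i$ is one, and hence it determines $t$.

It remains to locate the optimum. Consider the feedback
\[
u_i=\alpha_i-M_i,\qquad M_i:=\frac1{N-i}\Big(X_i^u+\sum_{j\ge i}\E_i\alpha_j\Big).
\]
Substitution gives $\E_iM_{i+1}=M_i$ and $X_N^u=0$. By \eqref{eq:kkt} with $\nu=-M_{N-1}$, this feedback is $\hat u$. Its mean is $\udet$, and the coefficient vectors of its inventory satisfy
\[
\hat x_{i+1}=\frac{N-i-1}{N-i}\,\hat x_i+\hat\theta_{i+1}s_i,\qquad
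\hat\theta_{i+1}=\frac1{N-i}\sum_{j=i+1}^{N-1}(1-\varrho_i\cdots\varrho_{j-1})>0,\quad1\le i\le N-2.
\]
Hence $\hat x_i=\hat\theta_iq_i$ for some parameter $\hat t$, and optimality gives $\theta(\hat t)=\hat\theta$. The rational function $\prod_i\theta_i(t)$ is nonzero at $\hat t$, so it is nonzero on an open dense set.\qed

\section{Proof of Theorem~\ref{T:repair}}\label{S:repair}

Since $\Gamma=H^\top Q$, for $k<i$ we have $\Gamma_{ik}=\sum_{j\ge i}H_{ji}K_{jk}=g_iK_{ik}$, where $g_i=\sum_{j\ge i}H_{ji}\rho^{j-i}$. Therefore
\begin{equation}\label{eq:expo}
(\Gamma u)_i=\Gamma_{ii}u_i+g_iZ_i^u,\qquad Z_{i+1}^u=\rho(Z_i^u+k_0u_i).
\end{equation}

(i) At a fixed point, $(\Gamma u)_i$ is a function of $\Theta_i^u$. By \eqref{eq:expo}, so are $u_i$, $Z_{i+1}^u$, $X_{i+1}^u$ and $\cG_i(u)$. As $\alpha$ is Markov, $\Pi_i^u$ and $\E_i$ agree on functions of $\Theta_{i+1}^u$. Set $\tilde\lambda_j=\Pi_j^u\lambda_j$, which is nonnegative because $\Pi_j^u$ is a conditional expectation. Backward induction gives $\Pi_i^u\cdots\Pi_j^u\lambda_j=\E_i\tilde\lambda_j$, so $(u,\tilde\lambda)$ satisfies \eqref{eq:exact}. Also $\E\langle\tilde\lambda_j,\cG_j(u)\rangle=\E\langle\lambda_j,\cG_j(u)\rangle=0$. We conclude by \eqref{eq:kkt}.

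(ii) We prove by induction that the primal step is exact, that is,
\[
(\Gamma u[n])_i=\tilde\alpha_i+c_i\E_i\nu[n]\quad\text{for all }i.
\]
This holds for $n=0$. Assume it for $n$ and write $u=u[n]$. By \eqref{eq:expo} and $c_i\ne0$, the variable $\E_i\nu[n]$ is affine in $(\alpha_i,Z_i^u,u_i)$. So is $\E_i(\Gamma u)_j=\E_i\tilde\alpha_j+c_j\E_i\nu[n]$ for $j\ge i$. Induction on $j$ in \eqref{eq:expo} gives the same for $\E_iZ_j^u$ and $\E_iu_j$. Hence
\[
\E_i\nu[n+1]=\E_i\nu[n]-\delta_n\Big(X_i^u+\sum_{j\ge i}\E_iu_j\Big)
\]
belongs to the enlarged regression space. That space is contained in $L^2(\mathcal F_i)$, so the regression of $\nu[n+1]$ equals $\E_i\nu[n+1]$. The induction is complete.

It follows that $X_N^{u[n]}=X_N^{u[0]}+S\nu[n]$, where $S=\sum_ic_i^2\E_i$. This operator is self-adjoint on $L^2(\mathcal F_{N-1})$, and $I\le S\le|c|^2I$ because $c_{N-1}=1$. By \eqref{eq:kkt}, the multiplier $\hat\nu=-S^{-1}X_N^{u[0]}$ yields $\hat u$. Finally, $\nu[n+1]-\hat\nu=(I-\delta_nS)(\nu[n]-\hat\nu)$ and $\|I-\delta_nS\|\le1-\delta_n$.\qed

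\section{Proof of Theorem~\ref{T:main} and Corollary~\ref{C:round}}\label{S:main}

We reduce the algorithm to a recursion in $\R^3$. We then choose the signal so that this recursion has a fixed point of small value, and show that the trajectory from zero is captured near it.

\subsection{Reduction to a deterministic recursion}

Let $s_0=0$ and $|s_i|\le2$. Suppose that each ${\rm span}(s_1,\dots,s_i)$ is of the form ${\rm span}(e_1,\dots,e_k)$. Starting from $\ell^0=0$ and $v_i^0=s_i$, define
\begin{equation}\label{eq:rec}
x_i^n=\sum_{j<i}v_j^n,\qquad\ell^{n+1}=\ell^n+\delta_nx_N^n,\qquad v_i^{n+1}=s_i-P[s_i,x_i^n]\,\ell^{n+1}.
\end{equation}

\begin{lemma}\label{L:reduction}
Let $\xi$ be a bounded $d$-linear noise and $C_*>0$. Put $W=(C_*+2)\,{\rm ess\,sup}\,|\xi|$ and
\[
A=2W,\quad B=4NW,\qquad\bar\alpha=A+B,\quad X^{\max}=NB,\quad u^{\max}=B+4W.
\]
Suppose that $N\delta_n\le1$ and $|\ell^n|\le C_*$ for all $n$. Then, on the problem \eqref{eq:battery}, all multipliers other than $\lambda^4_{N-1}$ stay zero, and
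\begin{equation}\label{eq:ansatz}
\lambda^4_{N-1}[n]=A_n+\langle\ell^n,\xi\rangle,\qquad u_i[n]=B+A-A_n+\langle v_i^n,\xi\rangle,
\end{equation}
where $A_n=A\big(1-\prod_{k<n}(1-N\delta_k)\big)$. The same holds for the algorithm with $\E_i$ in place of $\Pi_i^{u[n]}$, if $P[s_i,x_i^n]$ is replaced by $P[s_1,\dots,s_i]$ in \eqref{eq:rec}.
\end{lemma}

\begin{proof}
We have $|v_i^n|\le C_*+2$, and so $|x_N^n|\le N(C_*+2)$. Since $1-e^{-t}\ge\frac12\min(1,t)$,
\begin{equation}\label{eq:positive}
|\langle\ell^n,\xi\rangle|\le W\min\Big(1,N\sum_{k<n}\delta_k\Big)\le A_n.
\end{equation}
The claim is true for $n=0$. If it holds at $n$, then $B-W\le u_i[n]\le B+3W$. As $(N-1)(B+3W)<NB$, every constraint other than $X_N\le X^{\max}$ holds strictly, and its multiplier stays zero. Moreover,
\[
\lambda^4_{N-1}[n]+\delta_n\big(X_N^{u[n]}-X^{\max}\big)=A_{n+1}+\langle\ell^{n+1},\xi\rangle .
\]
This is nonnegative by \eqref{eq:positive}, so the positive part in \eqref{eq:dual} has no effect. Step \eqref{eq:primal} reads $u_i[n+1]=\alpha_i-\Pi_i^{u[n]}\lambda^4_{N-1}[n+1]$, and \eqref{eq:linreg} gives \eqref{eq:ansatz} at $n+1$. For the last statement, use $\E_i\langle\ell,\xi\rangle=\langle P[s_1,\dots,s_i]\ell,\xi\rangle$.
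\end{proof}

\subsection{The signal and its spurious fixed point}

We take a small $p>0$, then a large integer $m$, then a large integer $L$. Set
\[
N=L+m+3,\qquad D=m+2,\qquad\sigma=1/m,\qquad f=\sqrt p\,e_2+\sqrt{1-p}\,e_3,\qquad g=e_1+\sigma f,
\]
and
\begin{equation}\label{eq:signal}
s_i=\begin{cases}
0,&i=0\text{ or }i=N-1,\\
e_1,&1\le i\le L,\\
e_1+\sigma\sqrt p\,e_2,&i=L+1,\\
(1+p\sigma)\,g,&L+2\le i\le N-2.
\end{cases}
\end{equation}
The factor $\xi_1$ announces a profitable trade: build an extra position close to $\xi_1$ during the first $L$ dates, and unwind it at the last date. The other two factors barely move the signal. If the position built is $b\xi_1$, however, the regressions at the $m$ dates $L+2,\dots,N-2$ accumulate these factors into a noise in the inventory whose size grows with $b$. The last regression uses this noisy inventory. We shall see that the algorithm lowers $b$ until the terminal constraint is met, and that this happens only when $b$ is of order $p$.

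For $1\le i\le L$, the vector $x_i^n$ is a multiple of $e_1$, so $P[s_i,x_i^n]=P[e_1]$. Hence
\[
x_{L+1}^n=b_ne_1,\qquad b_n:=L(1-\ell_1^n).
\]
Put $z_n=(b_n,\ell^n)\in\R\times\R^3$, $h_n=L\delta_n$ and $R^n=x_N^n$. Then
\begin{equation}\label{eq:z}
z_0=(L,0),\qquad z_{n+1}=z_n+h_n\big(-\langle R^n,e_1\rangle,\;R^n/L\big).
\end{equation}
Write $\tilde s_j=s_{L+1+j}$ for $0\le j<D$. For points $z^k=(b^{(k)},\ell^{(k)})$, define $\Phi_0(z^0)=b^{(0)}e_1$ and
\[
\Phi_{j+1}(z^0,\dots,z^{j+1})=\Phi_j(z^0,\dots,z^j)+\tilde s_j-P\big[\tilde s_j,\Phi_j(z^1,\dots,z^{j+1})\big]\ell^{(0)}.
\]
These maps do not depend on $L$. By \eqref{eq:rec}, $x^n_{L+1+j}=\Phi_j(z_n,\dots,z_{n-j})$ for $n\ge j$. In particular,
\begin{equation}\label{eq:delay}
R^n=\Phi_D(z_n,\dots,z_{n-D}),\qquad n\ge D.
\end{equation}

Let $\bar x_j(z)=\Phi_j(z,\dots,z)$ and $\bar x=\bar x_{D-1}$. Call $z=(b,\ell)$ \textit{regular} if $\tilde s_j$ and $\bar x_j(z)$ are linearly independent for $0\le j\le m$, and $\bar x(z)\ne0$. The projection onto the span of independent vectors depends smoothly on them. By induction, each $\Phi_j$ is therefore smooth near $(z,\dots,z)$ when $z$ is regular. Since $\tilde s_{D-1}=0$, at a regular point
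\begin{equation}\label{eq:r}
\bar x_D(z)=r(z)\,\bar x(z),\qquad r(z):=1-\frac{\langle\ell,\bar x(z)\rangle}{|\bar x(z)|^2}.
\end{equation}

\begin{lemma}\label{L:geometry}
Let $J=[5p/2,\,1-p/2]$. For every small enough $p$ there is $m$ such that:
\begin{enumerate}
\item[(a)] for $b\in J$, the point $(b,e_1)$ is regular and $\langle\bar x(b,e_1),e_1\rangle>0$;
\item[(b)] there is $z_*=(b_*,e_1)$, with $5p/2<b_*<5p$, such that $r(z_*)=0$, $\partial_br(z_*)>0$, and $r(b,e_1)>0$ for $b_*<b\le1-p/2$;
\item[(c)] $\sum_{j<D}|\bar x_{j+1}(z_*)-\bar x_j(z_*)|^2\le8p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\ell=e_1$ and $b\in J$. The first projection is onto ${\rm span}(e_1,e_2)$, so
\[
\bar x_1=be_1+\sigma\sqrt p\,e_2=bg+\sigma y,\qquad y:=\sqrt p\,e_2-bf.
\]
Here $y\perp e_1$, $\langle f,y\rangle=p-b$ and $|y|^2=(b-p)^2+p(1-p)$. The vectors $g$ and $y$ are independent for every $\sigma\ge0$. We can thus write $P[g,y]f=\omega g-\chi y$, where $\omega$ and $\chi$ are smooth in $(b,\sigma)$ up to $\sigma=0$. At $\sigma=0$,
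\[
\omega=0,\qquad\chi=\frac{b-p}{|y|^2}=1+\frac{(b-2p)(1-b)}{|y|^2}.
\]
Hence $\chi>1$ on $J$ for large $m$.

As long as the regression plane is ${\rm span}(g,y)$, the next increment is
\[
(1+p\sigma)g-P[g,y](g-\sigma f)=\sigma\big((p+\omega)g-\chi y\big).
\]
Since $1-j\chi\ne0$ for all integers $j\ge0$, induction shows that the plane does not change and that
\[
\bar x_{1+j}=\big(b+j\sigma(p+\omega)\big)g+\sigma(1-j\chi)y,\qquad0\le j\le m.
\]
In particular $\bar x=(b+p+\omega)g+(\sigma-\chi)y$. Its first coordinate is $b+p+\omega$, which proves (a) for large $m$.

The function $r(\cdot,e_1)$ has the sign of $F=|\bar x|^2-\langle\bar x,e_1\rangle$. As $m\to\infty$, $F$ converges in $C^1(J)$ to
\[
F_0(b)=\frac{(b-p)^2}{(b-p)^2+p(1-p)}-(b+p)(1-b-p).
\]
As $p\to0$, the function $t\mapsto F_0(p+pt)/p$ converges to $t^2-t-2$ in $C^1([3/2,4])$. For small $p$ we therefore have $F_0(5p/2)<0$, and $F_0'>0$ on $[5p/2,5p]$.

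For $b\ge5p$, put $\theta=b-p\ge4p$ and $w=(b+p)(1-b-p)$. Then $w\le\min(1/4,3\theta/2)$, and
\[
(\theta^2+p)F_0(b)\ge\theta^2(1-w)-wp\ge3\theta p-\tfrac32\theta p>0.
\]
These strict inequalities pass to $F$ for large $m$, which proves (b).

For $j\le m$, the increment $\bar x_{j+1}-\bar x_j$ is a projection of $\tilde s_j-e_1$, so its norm is at most $2\sigma$. At $z_*$ the last increment is $-\bar x$, and $|\bar x|^2=\langle\bar x,e_1\rangle=b_*+p+\omega$. The sum in (c) is at most $4(m+1)/m^2+6p+\omega$, which is at most $8p$ for large $m$.
\end{proof}

\subsection{A trapping lemma for delayed iterations}

The zeros of $r$ are not isolated, so we control the total length of the trajectory.

\begin{lemma}\label{L:trap}
Given an integer $D\ge1$ and $c_0,C>0$, there are $h_*>0$ and $C'\ge1$ with the following property. Let $\cB$ be an open Euclidean ball centered at $z_*$. Let $r\in C^1(\cB)$ with $r(z_*)=0$, and let $Y$ be a vector field on $\cB$, such that
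\[
|\nabla r|\le C,\qquad|Y|\le C,\qquad\langle\nabla r(z'),Y(z)\rangle\le-c_0\quad\text{for }z,z'\in\cB.
\]
Let $0<h_n\le h_*$ for $n\ge n_1$, with $\sum_nh_n=\infty$. Suppose that, whenever $n\ge n_1$ and $z_{n-D},\dots,z_n\in\cB$,
\[
z_{n+1}=z_n+h_n\big(r(z_n)Y(z_n)+\zeta_n\big),\qquad|\zeta_n|\le C\sum_{k=n-D}^{n-1}|z_{k+1}-z_k|.
\]
If $|z_k-z_*|\le\kappa$ for $n_1-D\le k\le n_1$, and $C'\kappa$ is less than the radius of $\cB$, then $z_n$ stays in $\cB$ for $n\ge n_1$ and converges to a zero of $r$ in $\cB$.
\end{lemma}

\begin{proof}
Choose $h_*\le1$ with $C^2h_*\le1$ and $(1+C^2/c_0)CDh_*\le1/2$. Suppose that the sequence stays in $\cB$ up to an index $n\ge n_1$. With sums over $n_1\le k<n$, set
\[
\Sigma_1=\sum|z_{k+1}-z_k|,\qquad\Sigma_2=\sum h_k|r(z_k)|,\qquad\Sigma_3=\sum h_k|\zeta_k|.
\]
For these $k$, the mean value theorem gives $|r(z_{k+1})|\le(1-c_0h_k)|r(z_k)|+Ch_k|\zeta_k|$. Summing this inequality, the recursion and the bound on $\zeta_k$, we obtain
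\[
c_0\Sigma_2\le C\kappa+C\Sigma_3,\qquad\Sigma_1\le C\Sigma_2+\Sigma_3,\qquad\Sigma_3\le CDh_*(\Sigma_1+2D\kappa).
\]
Thus $\Sigma_1\le C_1\kappa$ with $C_1=2C^2/c_0+2D$, and $|z_n-z_*|\le(1+C_1)\kappa$. One more step of the recursion gives $|z_{n+1}-z_*|\le C'\kappa$, where $C'=(1+C^2)(1+C_1)+C(C_1+2D)$.

By induction these bounds hold for all $n$. The sequence has finite length, so it converges to a point within $C'\kappa$ of $z_*$. Since $\Sigma_2$ stays bounded and $\sum h_n=\infty$, the limit is a zero of $r$.
\end{proof}

\subsection{The trajectory from zero}

Fix $p$ and $m$ as in Lemma~\ref{L:geometry}.

\begin{lemma}\label{L:trajectory}
There is $\bar h>0$, depending only on $p$ and $m$, such that the following holds. Given $h\in(0,1)$ and $n_0$, for all large $L$ and all steps satisfying \eqref{eq:steps}, the recursion \eqref{eq:rec} for the signal \eqref{eq:signal} satisfies $|\ell^n|\le2$ and converges to $(\ell^\infty,v^\infty)$ with
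\begin{equation}\label{eq:limit}
v_i^\infty=P[s_i,x_i^\infty](s_i-\ell^\infty),\qquad\sum_iv_i^\infty=0,\qquad\sum_i|v_i^\infty|^2\le10p.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{First step: the constants.} Choose a ball $\cB$ centered at $z_*$, of radius at most $1/2$, whose points are regular. Take it so small that $\Phi_j$ has bounded derivative on $\cB^{j+1}$ for $j\le D$, that $\partial_br$ and $\langle\bar x,e_1\rangle$ are bounded below by a positive constant on $\cB$, and that the sum in Lemma~\ref{L:geometry}(c) is at most $9p$ on $\cB$.

By \eqref{eq:z}--\eqref{eq:r}, the sequence $z_n$ has the form required in Lemma~\ref{L:trap}, with $Y=(-\langle\bar x,e_1\rangle,\bar x/L)$. Moreover,
\[
\langle\nabla r(z'),Y(z)\rangle=-\partial_br(z')\,\langle\bar x(z),e_1\rangle+O(1/L).
\]
For large $L$, that lemma therefore applies with $h_*$ and $C'$ independent of $L$. Fix $\kappa\in(0,p]$ such that $C'\kappa$ is less than the radius of $\cB$.

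Let $J'=[b_*+\kappa/4,\,1-p/2]$. By Lemma~\ref{L:geometry}, there is $c_*\in(0,p/4]$ such that $\langle\bar x_D(b,e_1),e_1\rangle\ge2c_*$ on $J'$. By regularity and compactness, there is a positive $\eta\le\min(\kappa/4,\,p/(4D))$ such that
\begin{equation}\label{eq:tube}
\langle\Phi_D(z^0,\dots,z^D),e_1\rangle\ge c_*\quad\text{if }\max_k|z^k-(b,e_1)|\le3\eta\text{ for some }b\in J'.
\end{equation}
Put $C_0=4D$. Finally, choose $\bar h\le\min(h_*,1/2)$ with $\big((1-\bar h)^{-D}-1\big)(1+C_0)\le\eta$. Note that $h_n\le N\delta_n$ and $\sum h_n=\infty$.

\medskip\noindent
\textbf{Second step: the descent.} Let $n_1=\inf\{n:b_n\le b_*+\kappa/4\}$, and let $\ell_\perp$ denote the last two coordinates of $\ell$. We prove by induction that
\begin{equation}\label{eq:induction}
|\ell^k_\perp|\le\eta\quad\text{and}\quad\langle R^k,e_1\rangle\ge c_*b_k,\qquad k<n_1.
\end{equation}
Let $n\le n_1$ be finite, and assume \eqref{eq:induction} for $k<n$. Then $b_k$ decreases up to $k=n$. For $k<n$ we have $0\le\ell_1^k\le1$, so $|\ell^k|\le1+\eta\le2$. Each of the last $D$ trades has norm at most $4$, whence
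\begin{equation}\label{eq:crude}
|R^k-b_ke_1|\le C_0,\qquad k<n.
\end{equation}
If $n\ge1$, then $b_*<b_{n-1}\le L\exp(-c_*\sum_{k<n-1}h_k)$. Together with \eqref{eq:z} and \eqref{eq:crude}, this gives
\begin{equation}\label{eq:time}
\sum_{k<n}h_k\le1+\frac{\log(L/b_*)}{c_*},\qquad
|\ell_\perp^n|\le\frac{C_0}L\Big(1+\frac{\log(L/b_*)}{c_*}\Big)\le\eta
\end{equation}
for large $L$.

By \eqref{eq:crude}, we also have $b_{k+1}+C_0\ge(1-h_k)(b_k+C_0)$ for $k<n$. Take $L$ so large that $(1-h)^{n_0+D}L>1+C_0$ and $2/L\le\eta$. If $b_n\le1$, then $n>n_0+D$. The last $D$ steps are then at most $\bar h$, and the choice of $\bar h$ gives $0\le b_k-b_n\le\eta$ for $n-D\le k\le n$. As $b_{n-1}>0$, these $b_k$ satisfy $|b_k|\le2$, so $|\ell_1^k-1|\le\eta$. We have shown that
\begin{equation}\label{eq:close}
b_n\le1\quad\Longrightarrow\quad n>n_0+D\ \text{ and }\ |z_k-(b_n,e_1)|\le3\eta\ \text{ for }n-D\le k\le n.
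\end{equation}

Suppose now that $n<n_1$. If $b_n\le1-p/2$, then $b_n\in J'$, and \eqref{eq:delay}, \eqref{eq:tube} and \eqref{eq:close} give $\langle R^n,e_1\rangle\ge c_*\ge c_*b_n$. If $b_n>1-p/2$, we use a bound that holds for arbitrary projections. The first coordinates of the $\tilde s_j$ add up to $D-1+p$, and every projection of $\ell^n$ has norm at most $1+\eta$. Hence
\[
\langle R^n,e_1\rangle\ge b_n+(D-1+p)-D(1+\eta)\ge b_n-1+\frac{3p}4\ge\frac p4\,b_n\ge c_*b_n.
\]
This completes the induction.

\medskip\noindent
\textbf{Third step: the limit.} Since $\sum h_n=\infty$, \eqref{eq:time} shows that $n_1$ is finite. By \eqref{eq:close} at $n_1$ and the bound $b_{n_1-1}-b_{n_1}\le\eta$ obtained in its proof, $|z_k-z_*|\le3\eta+\kappa/4\le\kappa$ for $n_1-D\le k\le n_1$. By Lemma~\ref{L:trap}, $z_n$ stays in $\cB$ and converges to some $z_\infty=(b_\infty,\ell^\infty)\in\cB$ with $r(z_\infty)=0$. In particular $|\ell^n|\le2$ for all $n$.

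The point $z_\infty$ is regular, so the trades and the projections in \eqref{eq:rec} converge. This gives the first identity in \eqref{eq:limit}, and \eqref{eq:r} gives the second. The dates up to $L$ contribute $b_\infty^2/L$ to $\sum_i|v_i^\infty|^2$, which is at most $p$ for large $L$. The other dates contribute at most $9p$.
\end{proof}

\subsection{Putting the steps together}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Take $p\le\varepsilon/20$ and $m$ as in Lemma~\ref{L:geometry}, and $\bar h$ as in Lemma~\ref{L:trajectory}. For large $N$, set $L=N-m-3$. Use the signal \eqref{eq:signal} and the constants of Lemma~\ref{L:reduction} with $C_*=2N$.

Each $\alpha_{i+1}$ is an affine function of $\alpha_i$, plus possibly a multiple of the next coordinate of $\xi$. This gives \eqref{eq:affine}, and the Markov property when the coordinates are independent. The constant strategy $B/2$ satisfies all constraints strictly. Since $\bar\alpha>B$, we have $\udet_i=B$. For an adapted strategy $u_i=B+\langle v_i,\xi\rangle$,
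\begin{equation}\label{eq:gain}
\cP(u)-\Vint=\sum_i\Big(\langle s_i,v_i\rangle-\frac12|v_i|^2\Big).
\end{equation}
The choice $v_1=\dots=v_L=e_1/L$, $v_{N-1}=-e_1$, and $v_i=0$ otherwise, is admissible. Therefore
\[
V-\Vint\ge\frac12-\frac1{2L}\ge\frac14.
\]

By Lemmas~\ref{L:reduction} and \ref{L:trajectory}, the algorithm converges to $u_i^\infty=B+\langle v_i^\infty,\xi\rangle$, with the single nonzero multiplier $A+\langle\ell^\infty,\xi\rangle$. By \eqref{eq:limit}, this is a fixed point with $X_N^{u^\infty}=X^{\max}$. Also $\langle s_i-\ell^\infty,v_i^\infty\rangle=|v_i^\infty|^2$ and $\sum_iv_i^\infty=0$, so \eqref{eq:gain} becomes
\[
\cP(u^\infty)-\Vint=\frac12\sum_i|v_i^\infty|^2\le5p\le\varepsilon\,(V-\Vint).
\]
This proves (ii).

With true conditional expectations, the recursion reads
\[
\ell^{n+1}=\ell^n+\delta_n\Big(\sum_is_i-S\ell^n\Big),\qquad S={\rm diag}(N-1,\,m+2,\,m+1).
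\]
Each coordinate of $\ell^n$ moves monotonically from zero to that of $\hat\ell=S^{-1}\sum_is_i$, and $|\hat\ell|\le C_*$. By Lemma~\ref{L:reduction} the iterates converge. The limit is admissible and fills the battery at date $N$, so it is $\hat u$ by \eqref{eq:kkt}. Thus $\hat u_j=\alpha_j-\E_j\hat\lambda$ with $\hat\lambda=A+\langle\hat\ell,\xi\rangle$. Summing over $j\ge i$ and conditioning gives
\[
(N-i)\,\E_i\hat\lambda=X_i^{\hat u}-X^{\max}+\sum_{j\ge i}\E_i\alpha_j.
\]
So $\E_i\hat\lambda$ is affine in $(\alpha_i,X_i^{\hat u})$ and equals $\Pi_i^{\hat u}\hat\lambda$. This completes (i).

Along the iteration with true conditional expectations, only the terminal multiplier is nonzero and its update is linear. The induction in the proof of Theorem~\ref{T:repair}(ii) then applies, with $\nu=-\lambda^4_{N-1}$ and $X_N-X^{\max}$ in place of $X_N$. It shows that adding $u_i[n]$ to the regression variables reproduces this iteration. This proves (iii).
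\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:round}]
In case (a), take $\bar\alpha=A$. By \eqref{eq:positive}, formula \eqref{eq:ansatz} holds with $B=0$. In case (b), \eqref{eq:linreg} gives $\nu[n]=-\langle\ell^n,\xi\rangle$ and $u_i[n]=\langle v_i^n,\xi\rangle$ directly. In both cases $\udet=0$ and $\Vint=0$. The bounds $V\ge1/4$ and $\cP(u^\infty)\le5p$ follow from \eqref{eq:gain} as before.
\end{proof}

\begin{example}[Independent signals and four dates]\label{E:four}
Take $N=4$ and $s_i=e_i$ for $i=1,2,3$, as in the introduction. In \eqref{eq:rec} the third coordinate of $\ell^n$ decouples and, for small non-summable steps, tends to one. Write $\ell$ for the first two coordinates and $x(\ell)=(1-2\ell_1,1-\ell_2)$. As long as $\ell_1^{n-1}\ne1$,
\[
\ell^{n+1}=\ell^n+\delta_n\big(x(\ell^n)-P[x(\ell^{n-1})]\ell^n\big).
\]
This is an Euler scheme, with a delay of one step, for $\dot\ell=r\,x$, where $r=1-\langle\ell,x\rangle/|x|^2$. The solution from zero has $x=(\theta^2,\theta)$, with
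\[
\theta(0)=1,\qquad\dot\theta=-r\theta,\qquad2r|x|^2=\theta(3\theta^3+3\theta-2).
\]
So $\theta$ decreases to the simple root $\theta_*\approx0.523$ of $3\theta^3+3\theta-2$, at which $\langle\nabla r,x\rangle<0$. The Euler scheme converges on bounded time intervals, and Lemma~\ref{L:trap} with $D=1$ takes over near this root. For small non-summable steps the recursion therefore converges. As $\sup_n\delta_n\to0$, the limit of $x(\ell^n)$ tends to $(\theta_*^2,\theta_*)\approx(0.274,0.523)$, whereas the optimum is $(1/3,1/2)$.
\end{example}

\begin{thebibliography}{99}

\bibitem{ADP} E. Abi Jaber, N. De Carvalho and H. Pham. Trading with propagators and constraints: applications to optimal execution and battery storage. arXiv:2409.12098, 2024.

\bibitem{ABDNT} E. Abi Jaber, A. Bondi, N. De Carvalho, E. Neuman and S. Tuschmann. Fredholm approach to nonlinear propagator models. arXiv:2503.04323, 2025.

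\bibitem{ANV} E. Abi Jaber, E. Neuman and M. Vo{\ss}. Equilibrium in functional stochastic games with mean-field interaction. arXiv preprint, 2023.

\bibitem{ASS} A. Alfonsi, A. Schied and A. Slynko. Order book resilience, price manipulation, and the positive portfolio problem. \textit{SIAM Journal on Financial Mathematics}, 3:511--533, 2012.

\bibitem{AHU} K. J. Arrow, L. Hurwicz and H. Uzawa. \textit{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.

\bibitem{BCG} K. Barty, P. Carpentier and P. Girardeau. Decomposition of large-scale stochastic optimal control problems. \textit{RAIRO Operations Research}, 44:167--183, 2010.

\bibitem{BZ} C. Bender and J. Zhang. Time discretization and Markovian iteration for coupled FBSDEs. \textit{Annals of Applied Probability}, 18:143--177, 2008.

\bibitem{CLP} E. Cl\'ement, D. Lamberton and P. Protter. An analysis of a least squares regression method for American option pricing. \textit{Finance and Stochastics}, 6:449--471, 2002.

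\bibitem{Lec} V. Lecl\`ere. \textit{Contributions to Decomposition Methods in Stochastic Optimization}. PhD thesis, Universit\'e Paris-Est, 2014.

\bibitem{LCXX} K. Liu, M. Chen, S. Xiong and Y. Xia. Equilibrium bias and convergence in augmented primal--dual dynamics with sampled constraints. arXiv:2609.13925, 2026.

\bibitem{LS} F. A. Longstaff and E. S. Schwartz. Valuing American options by simulation: a simple least-squares approach. \textit{Review of Financial Studies}, 14:113--147, 2001.

\bibitem{MM} A. Marcet and R. Marimon. Recursive contracts. \textit{Econometrica}, 87:1589--1631, 2019.

\bibitem{TVR} J. N. Tsitsiklis and B. Van Roy. Regression methods for pricing complex American-style options. \textit{IEEE Transactions on Neural Networks}, 12:694--703, 2001.

\end{thebibliography}

\end{document}
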